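# Rational Bregman forward-backward steps on compact convex sets: a classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all pairs of a compact convex set and a Legendre function on it for which the Bregman forward-backward step is, for every fixed gradient, a rational function of the current iterate. No further form is assumed for the set, the function, or the dependence on the gradient. Up to affine changes, the set must be the polytope of a finite acyclic dynamic program with integer branching, and the function must be its dilated entropy. If the set may be represented as an affine image of another compact set with such a step, then the least possible dimension equals the number of maxima in a shortest monotone program for its support function.

*Keywords:* Bregman forward-backward splitting, Legendre functions, Nash equilibrium seeking, dynamic programming

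## 1. Introduction

Distributed Nash equilibrium seeking algorithms must restore local feasibility at every iteration. Ananduta and Grammatico [1] make this inexpensive on simplices. They apply the Bregman forward-backward (B-FB) splitting of [3] with the negative entropy, for which the step is an explicit rational function of the iterate. They conclude by asking for other compact convex sets and Legendre functions that fit together in this way.

Some are known. Multiplicative updates extend to acyclic networks [17], and dilated entropies give explicit steps on sequential decision problems [10]. Both are related to the polytopes of dynamic programming [15].

The closest converse results prescribe the form of the function. They assume that its conjugate is the logarithm of a positive combination of finitely many exponentials with lattice exponents. Rationality is then called rational linear precision, or maximum likelihood degree one [5,8]. That case is classified in dimension two in [9], and families in higher dimensions are studied in [6,7]. These results do not address curved sets or general Legendre functions, such as those whose conjugate is the logarithm of a quotient.

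In this paper, we classify rational steps in every dimension, over all compact convex sets and all Legendre functions on them. Only dilated entropies on dynamic programming polytopes occur. The proof has three parts:

1. An algebraic group argument shows that the set is a polytope and that the gradient enters through exponentials.
2. A mountain-pass argument in the complex domain shows that the conjugate is a *positive* combination of logarithms of polynomials in these exponentials. This is what allows arbitrary Legendre functions.
3. An induction over faces identifies the polynomials.

Section 4 derives obstructions for common feasible sets and treats lifted representations.

### 1.1. Notation and definitions

The set $\mathbb N$ contains $0$, and rint denotes the relative interior. The maps $\exp$, $\log$ and $|\cdot|$ act on vectors componentwise. For $v\in\mathbb Z^d$, we write $w^v=\prod_j w_j^{v_j}$ if $w$ is a vector, and $\ell^v=(\ell^{v_1},\dots,\ell^{v_d})$ if $\ell$ is a scalar.

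Let $\mathbb T=(\mathbb C\setminus\{0\})^d$. A Laurent polynomial $q$ has zero set $Z(q)\subset\mathbb T$ and Newton polytope $\mathrm{Newt}(q)$. Its initial forms are the sums of its terms over the faces of $\mathrm{Newt}(q)$. Irreducible Laurent polynomials are identified up to scalar and monomial factors. The Euler characteristic is denoted by $\chi$.

**Definition 1.** Let $\mathcal X$ be a compact convex set of dimension $d\ge1$, and identify its affine hull with $\mathbb R^d$. We call $(\mathcal X,\varphi)$ a *Legendre pair* if $\varphi$ is closed and convex, $\operatorname{int}\operatorname{dom}\varphi=\operatorname{int}\mathcal X$, $\varphi$ is differentiable and strictly convex there, and $\|\nabla\varphi\|\to\infty$ at the boundary.

We write $\psi=\varphi^*$ for the conjugate. Then $\nabla\varphi:\operatorname{int}\mathcal X\to\mathbb R^d$ is a homeomorphism with inverse $\nabla\psi$.

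## 2. Rational steps and staged feasible sets

### 2.1. Rational steps

Suppose that each agent in the distributed B-FB iteration [1, Eq. (8)] uses a Legendre pair. Its update is then

$$x^+=T(x,g):=\nabla\psi(\nabla\varphi(x)-g),\tag{1}$$

where $g$ is its partial gradient multiplied by its step size. We can therefore consider one agent at a time.

**Definition 2.** A Legendre pair is *rational* if, for every $g\in\mathbb R^d$, the map $T(\cdot,g)$ agrees on $\operatorname{int}\mathcal X$ with a rational map, wherever the latter is defined.

The coefficients and the degree of this map may depend on $g$ arbitrarily.

### 2.2. Staged polytopes

Partition $\{1,\dots,n\}$ into blocks $I_1,\dots,I_t$, each of size at least two. Choose real numbers $c_a\ge0$ and integers $M_{aj}\in\mathbb N$, with $M_{aj}=0$ unless $j\in I_1\cup\dots\cup I_{a-1}$. Suppose that none of the functions

$$m_a(z)=c_a+\sum_jM_{aj}z_j$$

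is identically zero.

**Definition 3.** The *staged polytope* and the *dilated entropy* of these data are

$$Q=\Big\{z\in\mathbb R^n_{\ge0}\ \Big|\ \sum_{j\in I_a}z_j=m_a(z)\ \ \forall a\Big\},\qquad \varphi_Q(z)=\sum_{a}\sum_{j\in I_a}z_j\log\frac{z_j}{m_a(z)}.\tag{2}$$

Stage $a$ divides a budget determined by the earlier decisions, and $\dim Q=n-t$.

### 2.3. Markets and routing

A single block gives the simplices of the market and congestion games in [1]. For routing on an acyclic network, each block consists of the links leaving a node, and $m_a$ is the supply plus the inflow at that node. Nodes with one outgoing link are eliminated by substitution. The model also allows one decision to activate several later stages, as in [10].

## 3. Classification of rational Bregman forward-backward steps

### 3.1. Main result

**Theorem 1.** *A Legendre pair $(\mathcal X,\varphi)$ is rational if and only if there are a staged polytope $Q$ and an affine bijection $\Lambda:\mathcal X\to Q$ such that $\varphi-\varphi_Q\circ\Lambda$ is affine.*

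**Proof.** See Appendix A. □

### 3.2. The resulting update

For $a=t,\dots,1$, define

$$f_a(u)=\sum_{j\in I_a}u_j\prod_{b>a}f_b(u)^{M_{bj}}.\tag{3}$$

> **Algorithm 1.** B-FB step on a staged polytope.
>
> Input: $z\in\operatorname{rint}Q$ and $g\in\mathbb R^n$.
>
> 1. Set $u_j=e^{-g_j}z_j/m_a(z)$ for all $a$ and $j\in I_a$.
> 2. Evaluate $f_t(u),\dots,f_1(u)$.
> 3. For $a=1,\dots,t$ and $j\in I_a$, set $z_j^+=m_a(z^+)\,u_j\prod_{b>a}f_b^{M_{bj}}/f_a$.

**Proposition 1.** *The pair $(Q,\varphi_Q)$ is a Legendre pair, with conjugate $\varphi_Q^*(y)=\sum_ac_a\log f_a(e^y)$. Algorithm 1 computes its step (1).*

**Proof.** See Appendix B. □

**Remark 1.** Recursions of this type are known [10,17]. For $t=1$ and $c_1=1$, the update is [1, Eq. (11)]. The content of Theorem 1 is that there are no other rational steps.

## 4. Consequences for the choice of feasible sets

**Corollary 1.** *If $\mathcal X$ belongs to a rational Legendre pair of dimension $d$, then it is a polytope with at most $2d$ facets, and some nonzero direction is parallel to all but two of them. In particular, no Legendre function has a rational step on:*

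- *a ball of dimension at least two;*
- *the doubly stochastic $n\times n$ matrices, for $n\ge3$;*
- *a capacitated simplex $\{0\le x\le\bar x,\ \mathbf 1^\top x=1\}\subset\mathbb R^n$ whose $2n$ bounds define distinct facets.*

**Proof.** In (2), $n=d+t\le2d$. Moving mass between two coordinates of $I_t$ changes only two inequalities. In the last two examples, every nonzero direction in the affine hull changes at least four facet inequalities. □

An agent could instead iterate on another set and map the result onto $\mathcal X$. A *rational lift* of $\mathcal X$ is a rational Legendre pair together with an affine surjection of its set onto $\mathcal X$.

A *monotone program* of length $N$ computes functions $h_1,\dots,h_N$ of $y$. Each is the maximum of two expressions of the form "linear function plus an $\mathbb N$-combination of earlier functions". The output is a linear function plus a nonnegative real combination of $h_1,\dots,h_N$.

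**Corollary 2.** *A compact convex set of positive dimension has a rational lift if and only if it is a polytope. The least dimension of such a lift equals the least length of a monotone program for $y\mapsto\max_{x\in\mathcal X}\langle y,x\rangle$. For the perfect matching polytope of the complete graph on an even number $n$ of nodes, this dimension is $2^{\Omega(n)}$.*

**Proof.** Every polytope is an affine image of a simplex. Conversely, every rational lift is staged by Theorem 1.

The support function of $Q$ is $\sum_ac_ah_a$, where $h_a=\max_{j\in I_a}(y_j+\sum_bM_{bj}h_b)$. This uses $n-t=\dim Q$ binary maxima. Taking an affine image substitutes linear functions for the $y_j$ and adds a linear function. In the other direction, after unused maxima are deleted, a monotone program is such a recursion with blocks of size two.

Finally, a lift of dimension $N$ has at most $2N$ facets. Every polytope that projects onto the perfect matching polytope has $2^{\Omega(n)}$ facets [16]. □

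## 5. Conclusion

On a compact convex set, the B-FB step of a Legendre function is rational in the iterate exactly when it is the dynamic programming recursion of Algorithm 1, up to affine changes. The classification does not cover unbounded sets, formulas with radicals, or piecewise formulas such as Euclidean projections onto polytopes.

## Appendix A. Proof of Theorem 1

Sufficiency follows from Proposition 1. We prove necessity.

### A.1. From a rational step to a birational map

**Lemma 1.** *For a rational Legendre pair, after a linear change of coordinates, $w(x)=\exp\nabla\varphi(x)$ is birational.*

**Proof.** The operation $x*x'=\nabla\psi(\nabla\varphi(x)+\nabla\varphi(x'))$ is a continuous commutative group law. It is rational in each argument separately.

A classical argument makes it jointly rational. Let $k(x,x')$ be one component. By Baire's theorem, for some $N$, the functions $x^v$ and $x^vk(x,x')$ of $x$, with $v\in\mathbb N^d$ of degree at most $N$, are linearly dependent for all $x'$ in an open set. Form the matrix of their values, with one row for each $x$. Its entries are rational in $x'$, and its maximal minors vanish identically. A kernel vector over $\mathbb R(x')$ gives a relation that can be solved for $k$.

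Every translation is birational, so $*$ is a birational group law. Weil's theorem [18] states that such a law is birationally equivalent, over its field of definition, to the law of a connected algebraic group. Let $\iota:\mathbb A^d\dashrightarrow\mathcal G$ be this equivalence over $\mathbb R$.

The map $\iota\circ\nabla\psi$ is continuous and multiplicative on a dense open set. It therefore extends to a continuous homomorphism from $\mathbb R^d$ to the identity component $\mathcal G(\mathbb R)^\circ$. This homomorphism is injective because $\nabla\psi$ is. By dimension, it is an isomorphism.

By Chevalley's theorem, $\mathcal G$ is an extension of an abelian variety by a linear group. The real identity component of that variety is a compact quotient of $\mathbb R^d$ by a closed subgroup with finitely many components, so it is trivial. Hence $\mathcal G$ is a torus times a vector group. The torus is split, since $\mathbb R^d$ has no nontrivial compact subgroup.

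An additive factor would give $v\ne0$ such that, for generic $y$, the function $s\mapsto\langle v,\nabla\psi(y+sv)\rangle$ is rational, bounded and strictly increasing on $\mathbb R$. This is impossible. Thus the isomorphism is $y\mapsto\exp(Ly)$ with $L$ invertible, and a linear change of coordinates removes $L$. □

Symmetry of $\nabla^2\varphi$ gives $\sum_j d\log w_j\wedge dx_j=0$. Suppose that $w$ has order vector $b\ne0$ along an irreducible hypersurface of $\mathbb C^d$. Taking the residue shows that $\langle b,x\rangle$ is constant on it. Consequently,

$$w(x)=\text{const}\cdot\prod_i\ell_i(x)^{b_i},\qquad \ell_i(x)=\langle b_i,x\rangle+\beta_i,\qquad H(x):=\nabla^2\varphi(x)=\sum_i\frac{b_ib_i^\top}{\ell_i(x)}.\tag{A.1}$$

Here $b_i\in\mathbb Z^d\setminus\{0\}$, $\beta_i\in\mathbb C$, and the hyperplanes $\ell_i=0$ are distinct. This is the Horn–Kapranov form [13,14].

We call the $\ell_i$ the *forms* of the pair. Whenever forms are restricted or combined, we add those with the same zero set and discard constants.

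No form vanishes in $\operatorname{int}\mathcal X$, whereas some form vanishes at each boundary point. Hence $\mathcal X$ is a polytope. Up to an affine function, $\varphi=\operatorname{Re}\sum_i\ell_i\log\ell_i$, which is continuous on $\mathcal X$.

**Definition 4.** A *Horn pair* $(P,\varphi)$ consists of a $d$-dimensional polytope and a continuous convex function on it such that:

- $w=\exp\nabla\varphi$ is birational and has the form (A.1);
- no form vanishes in $\operatorname{int}P$;
- the inverse $\mu$ of $w$ satisfies $\mu(e^y)=\nabla\psi(y)$ almost everywhere.

Call staged data *reduced* if, for all $a<b$, some $j\in I_a$ has $M_{bj}=0$. For such data, set one variable of each block equal to $1$ in (3), and name the others $w_1,\dots,w_d$. The resulting $f_a(w)$ are distinct irreducible Laurent polynomials. Indeed, by descending induction, $f_a$ has degree one in the variables of its own block, with coprime coefficients.

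By Proposition 1, it remains to prove the following.

**Proposition 2.** *For every Horn pair, after a unimodular change of coordinates and translations of $x$ and $y$, we have $\psi(y)=\sum_ac_a\log f_a(e^y)+\mathrm{const}$ for reduced staged data.*

We use induction on $d$. From now on, Proposition 2 and the lemmas below are assumed in all smaller dimensions.

### A.2. Faces

For a face $F$, let $B_F$ index the forms that vanish identically on $F$, and put $S_F=\sum_{i\in B_F}\ell_i$.

**Lemma 2.** *Let $(P,\varphi)$ be a Horn pair.*

1. *Each face of positive dimension is a Horn pair with the restricted forms. Each facet has a form whose linear part is its primitive inner normal.*
2. *We have $S_F>0$ on $P\setminus F$ and $\sum_ib_i=0$. The pair is Legendre.*
3. *The matrix $H$ is positive definite on $\operatorname{int}P$.*

**Proof.** (1) It suffices to treat a facet $F$. Some form vanishes on it. Otherwise $w$ would be regular and positive near a generic point of $F$, and $\mu$ would send an open set of positive vectors outside $P$.

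Choose lattice coordinates $(x_1,x'')$ with $F\subset\{x_1=0\}$ and $P\subset\{x_1\ge0\}$. The form of $F$ is $kx_1$, with $k\ge1$ by convexity. Let $\psi_F=(\varphi|_F)^*$.

As $y_1\to-\infty$, the maximizers of $\langle x,y\rangle-\varphi(x)$ tend to $(0,\nabla\psi_F(y''))$ for almost every $y''$. Thus $\mu$ restricts on $\{w_1=0\}$ to a rational map $(0,\mu_F)$, with $\mu_F(e^{y''})=\nabla\psi_F(y'')$ almost everywhere.

The image of $\mu_F$ lies in no hyperplane, since $\operatorname{dom}\psi_F^*=F$. Hence $\mu_F(e^{y''})\in\operatorname{rint}F$ almost everywhere, and $\mu_F$ inverts $\exp\nabla(\varphi|_F)$. Moreover, the birational map $w$ sends $\{x_1=0\}$ densely into $\{w_1=0\}$. It therefore identifies their local rings, so $k=1$.

(2) If $F$ is a facet of a face $F'$, then $S_F|_{F'}$ is the form of $F$ in $F'$. Thus $S_F$ is positive on all extreme rays of the cone of $P$ along $F$, and hence on $P\setminus F$.

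For $x\in\operatorname{rint}F$ and $x^\circ\in\operatorname{int}P$,

$$\varphi(x+\varepsilon(x^\circ-x))-\varphi(x)=S_F(x^\circ)\,\varepsilon\log\varepsilon+O(\varepsilon).$$

So there are no subgradients on the boundary. If $\varphi$ were affine on an interior segment, it would be affine on the whole chord by analyticity, contradicting this expansion. Hence the pair is Legendre.

On an edge, the map (A.1) has degree one, with its zero and pole at the endpoints. Thus $\sum_ib_i$ annihilates every edge direction.

(3) Fix $x^\circ\in\operatorname{int}P$. Since $\nabla\psi$ is continuous, the rational map $(\varepsilon,v)\mapsto\mu(w(x^\circ)+\varepsilon v)-x^\circ$ vanishes on $\varepsilon=0$. Differentiation in $v$ shows that $D\mu$ stays bounded as one approaches $w(x^\circ)$ along a generic line. Hence $Dw(x^\circ)$ is invertible. □

Let $F$ have codimension $r\ge1$, and place the origin at a vertex of $F$. By Lemma 2, the linear part of $S_F$ is primitive. Choose lattice coordinates $x=(x',x'')$ such that $\operatorname{aff}F=\{x'=0\}$ and $S_F=x'_1$. Then

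$$w'=A(x)\,\eta(x'),\qquad w''=w''(x),\qquad \eta=\prod_{i\in B_F}(\pm\ell_i)^{b_i}.\tag{A.2}$$

The signs make each factor positive on $\operatorname{int}P$. The maps $A$ and $w''$ are regular and positive on $\operatorname{rint}F$.

Let $R$ be the slice $x'_1=1$ of the cone spanned by $x'(P)$. On $R$, put $\varphi_R=\sum_{i\in B_F}\ell_i\log|\ell_i|$.

**Lemma 3.** *If $r\ge2$, then $(R,\varphi_R)$ is a Horn pair. For $r\ge1$, the function $p(w')=w'_1\exp\varphi_R^*(\log w'_2,\dots,\log w'_r)$ is a Laurent polynomial $\sum_vp_vw'^v$ with positive coefficients and Newton polytope $R$. The map $\eta$ is birational, with inverse $\xi(w')=\sum_vp_vw'^v\,v$.*

**Proof.** The Hessian of $\sum_{B_F}\ell_i\log|\ell_i|$ is the limit of $\varepsilon\nabla^2_{x'}\varphi(\varepsilon x',x'')$, so this function is convex. The argument of Lemma 2(2), applied to the faces containing $F$, shows that $\varphi_R$ is Legendre. Since $\eta_1$ is homogeneous of degree one and the other components have degree zero, $\eta$ is dominant.

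Substitute $\varepsilon x'$ for $x'$ in (A.2), and divide $w'_1$ by $\varepsilon$. The resulting birational maps converge to the dominant map $(A(0,x'')\eta(x'),w''(0,x''))$. This limit is birational, because two nondegenerate preimages would persist for small $\varepsilon$. Hence $\eta$ and $\exp\nabla\varphi_R$ are birational.

By homogeneity, $p(e^{y'})$ is the conjugate of $\sum_{B_F}\ell_i\log|\ell_i|-S_F$, whose gradient is $\log\eta$. Thus $\eta^{-1}=\nabla_{y'}p$. Its first component is $p$, so $p$ is rational. Proposition 2 for $R$ expresses $p$ as a monomial times nonnegative powers of the $f_a$, with positively rescaled variables. Rationality makes all exponents integers. □

### A.3. Exclusion of denominators

Let $\Psi$ be the multivalued continuation of $\psi(\log w)$. Since $\sum_ib_i=0$,

$$d\Psi=\langle\mu,d\log w\rangle=-\sum_i\beta_i\,d\log\ell_i(\mu).\tag{A.3}$$

Let $Z(q_k)$ be the irreducible components of its polar set in $\mathbb T$, and let $\alpha_k\in\mathbb C\setminus\{0\}$ be the residues. We will show that all $\alpha_k$ are positive real numbers.

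Let $Y$ be a smooth projective toric variety whose fan refines the normal fan of $P$. Each torus orbit of $Y$ lies over a face $F$. Along that orbit, the coordinates $w''$ of (A.2) are regular and nonzero, and the monomials $\zeta_v=w'^v$ of $p$ vanish. For $F=P$, we take $w''=w$.

Let $Y_+$ be the set of points at which the corresponding $w''$ is positive. It is the preimage of the nonnegative part of the toric variety of the normal fan, so it is compact and connected. Since $w''=w''(\mu(w))$, we have the following criterion.

> (∗) If points $w^{(n)}\in\mathbb T$ tend to a point over $F$, and $\mu(w^{(n)})$ tends to a point of $\operatorname{rint}F$, then the limit of $w^{(n)}$ belongs to $Y_+$.

**Lemma 4.** *Near a point of $Y_+$ over $F$, with the origin at a vertex of $F$, both $\mu$ and $\Psi$ are holomorphic functions of $(\zeta,y'')$, where $y''=\log w''$. Moreover, $G_0=\operatorname{Re}\Psi-\psi(\log|w|)$ is a well-defined continuous function near $Y_+$. It vanishes on $Y_+$ and is negative at all other sufficiently near points.*

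**Proof.** By Lemma 3, the equations (A.2) can be written as

$$x'=\sum_vp_vA(x)^{-v}\zeta_v\,v,\qquad w''(x)=e^{y''}.\tag{A.4}$$

At $\zeta=0$, their Jacobian in $x$ is invertible, by Lemma 2(3) for $F$. The implicit function theorem gives a holomorphic solution that is real for real arguments. It equals $\mu$ at positive $w$, and hence throughout the neighborhood by continuation.

Since $\beta_i=0$ for $i\in B_F$, equation (A.3) shows that $\Psi$ is holomorphic too. From $w'_1\partial\Psi/\partial w'_1=x'_1$, we obtain

$$\Psi=\psi_F(y'')+\sum_va_v(y'')\zeta_v+O(\|\zeta\|^2),$$

where $a_v>0$ for real $y''$.

Put $\Delta=\sum_v(|\zeta_v|-\operatorname{Re}\zeta_v)$. Taylor expansion at $(\operatorname{Re}\zeta,\operatorname{Re}y'')$ gives constants $c,C>0$ such that, locally,

$$G_0\le-c\|\operatorname{Im}y''\|^2-c\Delta+C\|\operatorname{Im}\zeta\|^2.$$

Since $\|\operatorname{Im}\zeta\|^2\le2\|\zeta\|\Delta$, we get $G_0<0$ nearby unless $y''$ is real and $\zeta\ge0$. In that case $\mu(w)=\mu(|w|)$, so (∗) gives $w\in Y_+$. The local definitions of $G_0$ differ by constants and vanish on $Y_+$, so they glue. □

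**Lemma 5.** *Every $\alpha_k$ is a positive real number.*

The proof uses the principle that a mountain pass has at most one ascending direction [11]. We give the required version directly, because the function involved may be multivalued.

**Proof.** *Choice of a one-form.* Let $D\subset Y$ be the closure of $\bigcup_kZ(q_k)$. Each standard chart of $Y$, with coordinates $s\in\mathbb C^d$, belongs to a vertex of $P$. In that chart, we place the origin of $x$ at this vertex.

By Lemma 4, $D$ misses $Y_+$. Every toric divisor meets $Y_+$, so $d\Psi$ has no poles in the chart other than $D$.

Choose a compact connected neighborhood $\mathcal N$ of $Y_+$, with smooth boundary and disjoint from $D$. Choose also a smaller compact neighborhood $\mathcal C\subset\operatorname{int}\mathcal N$. By Lemma 4, we can arrange that

$$\min_{\mathcal C}G_0>\max_{\partial\mathcal N}G_0.\tag{A.5}$$

For $\tau>1$, let $\rho=\psi(\tau\log|w|)/\tau$. In a chart, this equals $\Psi(|s|^\tau)/\tau$, so it is $C^1$. It tends uniformly to $\psi(\log|w|)$ as $\tau\downarrow1$, because $\varphi$ is bounded on $P$. Fix $\tau$ so that (A.5) also holds for $\operatorname{Re}\Psi-\rho$.

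The closed form $\omega_0=\operatorname{Re}d\Psi-d\rho$ is globally defined on $Y\setminus D$. In a smooth metric on $Y$, its norm is bounded away from zero outside $\operatorname{int}\mathcal C$. Otherwise, contraction with the torus vector fields would give a sequence with $\mu(w)-\mu(|w|^\tau)\to0$ and with limit outside $\operatorname{int}\mathcal C$. By (∗), that limit would lie in $Y_+$.

Both properties survive the addition to $\rho$ of a $C^1$-small function on $Y$. We use such a function to make $\rho$ smooth, and generic in a sense specified below.

Let $\sigma$ be the defining section of the reduced divisor $D$, with a smooth Hermitian norm. For small $\varepsilon>0$, put

$$\omega_\varepsilon=\omega_0+\varepsilon\,d\log\|\sigma\|.$$

Its primitive on $\mathcal N$ still satisfies (A.5).

*Two ascending directions.* We claim that, for small $\varepsilon$, the Hessian at every zero of $\omega_\varepsilon$ outside $\operatorname{int}\mathcal C$ has at least two positive eigenvalues. As $\varepsilon\to0$, such zeros can accumulate only on $D$.

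In a chart, let $\mathcal L$ be the closure of

$$\{(s,\ d\Psi+\varepsilon\,d\log\sigma,\ \varepsilon)\mid s\notin D,\ \varepsilon\in\mathbb C\}.$$

This is an irreducible variety of dimension $d+1$. Its fiber at $\varepsilon=0$ consists of the closure of the graph of $d\Psi$ and possibly other $d$-dimensional components.

The fiber has no point over a smooth point of $D$, because the residue there tends to $\alpha_k\ne0$. Hence the other components project into the singular locus of $D$, which has dimension at most $d-2$.

Outside a subset $\mathcal B$ of the fiber of dimension at most $d-1$, limits of tangent planes of nearby fibers are tangent planes of its components. To see this, normalize $\mathcal L$. Away from codimension two, $\varepsilon$ is then a power of a local coordinate, and the reduced zero fiber is immersed.

We choose $\rho$ so that the graph of $2\partial\rho$ avoids $\mathcal B$ in every chart. Transversality allows this, since $\mathcal B$ has real codimension at least $2d+2$ in the cotangent bundle.

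A convergent sequence of the zeros in question gives a point $(s^\circ,2\partial\rho(s^\circ),0)$ of $\mathcal L$. The lower bound on $\omega_0$ keeps this point off the closure of the graph of $d\Psi$. Thus the limiting tangent planes project to the chart with rank at most $d-2$.

These planes are limits of the graphs of the complex Hessians $J_\varepsilon$ of $\Psi+\varepsilon\log\sigma$. So two singular values of $J_\varepsilon$ tend to infinity. The eigenvalues of the real form $\operatorname{Re}(v^\top J_\varepsilon v)$ are plus and minus the singular values, and the other Hessian terms stay bounded. This proves the claim.

*Uniform ascent.* Resolve $D$ to a normal crossing divisor, without changing $Y\setminus D$. Along a component with valuation $\nu$, the residue is $\sum_k(\alpha_k+\varepsilon)\nu(\sigma_k)$, where the $\sigma_k$ are local equations of the components of $D$. Fix a small $\varepsilon$ for which all these residues are nonzero.

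A metric on the logarithmic tangent bundle makes $Y\setminus D$ complete. In this metric, $\|\omega_\varepsilon\|$ is bounded away from zero outside a compact set.

Pass to the smallest connected cover on which $\omega_\varepsilon=dG$. The set $\mathcal N$ lifts to disjoint copies, each satisfying (A.5) for $G$.

Near a zero outside the copies of $\operatorname{int}\mathcal C$, the Morse splitting lemma gives coordinates in which $G=\lambda+\|a\|^2+k(a')$, with $a\in\mathbb R^2$ and $k(0)=0$. Increasing $\|a\|$ there, and following the gradient elsewhere, proves two facts.

1. Every point at level $\lambda$ outside the copies of $\mathcal C$ has a neighborhood in which $\{G>\lambda\}$ is connected and dense in $\{G\ge\lambda\}$.
2. For some $\delta>0$, every point outside these copies starts an ascending path of length at most one that either gains $\delta$ or reaches a copy of $\mathcal C$.

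Uniformity in the second fact follows from compactness of the zero set in $Y\setminus D$.

*Continuation of a superlevel set.* Fix a copy $\mathcal C_0\subset\mathcal N_0$, and take $\lambda_0$ strictly between the two sides of (A.5) for $G$ on this copy. For $\lambda\le\lambda_0$, let $W_\lambda$ be the union of the components of $\{G>\lambda\}$ that meet $\mathcal C_0$.

Call $\lambda$ *tame* if $W_\lambda$ is bounded and meets no other copy of $\mathcal C$. The level $\lambda_0$ is tame.

For tame $\lambda$, fact 1 excludes local maxima in $W_\lambda\setminus\mathcal C_0$. Hence $G\le G^*:=\max_{\mathcal C_0}G$ on $W_\lambda$. By fact 2, $W_\lambda$ lies within distance $1+(G^*-\lambda)/\delta$ of $\mathcal C_0$. Thus a finite decreasing limit of tame levels is tame.

A boundary point of $W_\lambda$ cannot lie in $\mathcal C_0$. Nor can it lie in another copy of $\mathcal C$: the set $W_\lambda$ would then cross the corresponding copy of $\partial\mathcal N$, where $G<\lambda$ by (A.5).

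By fact 1, for tame $\lambda$, the compact set $\overline{W_\lambda}$ is therefore open in $\{G\ge\lambda\}$. It has a compact neighborhood that misses the other copies of $\mathcal C$ and on whose boundary $G<\lambda$. So slightly smaller levels are tame too.

All $\lambda\le\lambda_0$ are thus tame. The sets $W_\lambda$ exhaust the cover, and $G\le G^*$ everywhere.

Near a generic point of $Z(q_k)$, however, $G=\operatorname{Re}((\alpha_k+\varepsilon)\log q_k)+O(1)$. This is bounded above on all branches only if $\alpha_k+\varepsilon$ is real and nonnegative. Since $\varepsilon$ can be arbitrarily small and $\alpha_k\ne0$, the lemma follows. □

After a translation of $x$, we now have

$$\Psi=\sum_k\alpha_k\log q_k+\text{const},\qquad P=\sum_k\alpha_k\mathrm{Newt}(q_k).\tag{A.6}$$

**Lemma 6.**

1. *All forms are real, and those that do not define facets are negative on $\operatorname{int}P$.*
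2. *The function $\det H$ is a constant times a product of integer powers of the forms.*
3. *For any expression (A.6) with positive $\alpha_k$, the degree of $w\mapsto\nabla_{\log w}\Psi$ is $(-1)^d\chi(U)$, where $U=\mathbb T\setminus\bigcup_kZ(q_k)$.*

**Proof.** (1) Let $\nu$ be the order along $\ell_i=0$. Its center in $Y$ lies over the face $F$ on which $b_i$ is minimal. Use a chart containing the generic point of this center, with vertex $v\in F$. Equation (A.3) gives $\ell_i(v)=-\sum_k\alpha_k\nu(\sigma_k)\le0$, so $\ell_i$ is real.

If $\ell_i\ge0$ on $P$, then all $\nu(\sigma_k)$ vanish. So $\mu$ is regular at the generic point of the center, and by (A.4) it takes values there in the complexification of $\operatorname{aff}F$. This space then contains the hyperplane $\ell_i=0$, and $F$ is its facet.

(2) By (A.3), $\sum_k\alpha_k\log|q_k(w(x))|=-\sum_i\beta_i\log|\ell_i(x)|+\text{const}$. If no form vanishes at $x\in\mathbb C^d$, then no $q_k$ vanishes at $w(x)$. Hence $\mu$ is regular there, and $H(x)$ is invertible.

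(3) This is the argument of [4,12]. Take a normal crossing compactification of $U$. Along a boundary component, $d\Psi-\langle x,d\log w\rangle$ has residue $\sum_k\alpha_k\nu(q_k)-\langle x,\nu(w)\rangle$.

If $\nu(w)\ne0$, this residue is nonzero for generic $x$. If $\nu(w)=0$, it is positive. So all zeros lie in $U$. Their number is the top Chern number of the logarithmic cotangent bundle, which is $(-1)^d\chi(U)$. □

### A.4. Regular pairs

Call a Horn pair *regular* if $|B_F|=\operatorname{codim}F$ for every face $F$.

**Lemma 7.** *Proposition 2 holds for regular pairs, with all $c_a>0$ and with the $z_j$ being the facet forms.*

**Proof.** The polytope is simple, and only facet forms vanish on it. At each vertex, the facet normals form a lattice basis, because the monomial map $\eta$ is birational.

*Polygons.* Every two-dimensional face has at most four edges. For $d>2$, this follows by induction.

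For $d=2$, the curve $\bigcup_kZ(q_k)$ has Euler characteristic $-1$, by Lemma 6(3). Let $e_k$ be the number of edges of $\mathrm{Newt}(q_k)$, counting two for a segment. The normalization of $Z(q_k)$ has at least $e_k$ punctures. If $n_w$ is the number of branches at a point $w$ of the curve, then

$$\sum_k(e_k-2)+\sum_w(n_w-1)\le1.$$

Binomial curves with nonparallel Newton segments meet. So, if all the Newton polytopes are segments, they have at most two directions.

Otherwise, exactly one is a triangle and no two components meet. The segments are then parallel to one another. They are also parallel to an edge of the triangle, since otherwise its polynomial would restrict to a non-monomial on a binomial curve. In both cases, (A.6) has at most four edges.

*The polytope.* A simple polytope whose two-dimensional faces have at most four edges is combinatorially a product of simplices [19,20]. Thus the facet forms $z_j$ split into blocks, and a set of facets has a common point exactly when it contains no whole block.

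We order the blocks by an argument of Batyrev [2]. Among the relations $\sum_jk_jb_j=0$ with $k\in\mathbb N^n\setminus\{0\}$, minimize the positive constant $\sum_jk_jz_j$. The support of $k$ contains a block $I$.

Write $\sum_{j\in I}b_j=\sum_jk'_jb_j$, with $k'\in\mathbb N^n$ supported on the facets through one vertex. The relation $k-\mathbf 1_I+k'$ is nonnegative and has a smaller constant, so it is zero. Hence $\sum_{j\in I}b_j=0$.

Take $I_1=I$, pass to a face on which all but one of its forms vanish, and repeat. Each $\sum_{j\in I_a}b_j$ becomes an integer combination $\sum_jM_{aj}b_j$ of earlier normals. Add multiples of the relations for blocks $a-1,\dots,1$, in that order, to make the least coefficient in each earlier block zero.

Then $\sum_{j\in I_a}z_j=c_a+\sum_jM_{aj}z_j$. Evaluation at a vertex where the last sum vanishes gives $c_a>0$. So $P$ is staged, with reduced data.

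*The function.* Consider an edge on which only two coordinates of $I_t$ vary. Its restricted forms vanish only at its endpoints. The non-facet forms are all negative on $P$, so they cannot cancel one another. They are therefore constant on every such edge, and depend only on the earlier blocks.

Restrict to a face on which all but one coordinate of $I_t$ vanish. This face is regular. Its forms are the earlier $z_j$, together with $m_t$ and the non-facet forms of $P$. By induction on $t$, they combine to the earlier $z_j$ and $-m_1,\dots,-m_{t-1}$. Hence the non-facet forms of $P$ are obtained by combining $-m_1,\dots,-m_t$. Thus $\varphi-\varphi_Q$ is affine. □

### A.5. Reduction to a regular pair

Let $\theta_i$ be the derivative in the direction $b_i$ in the coordinates $\log w$. For an irreducible $q$ different from all $q_k$, let $o_q(i)\ge0$ be the order of $\ell_i(\mu)$ along $Z(q)$.

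Call $q$ *removable* if, for some $i$, we have $o_q(i)>0$ and $q$ divides $\theta_iq$.

**Lemma 8.** *A removable $q$ divides an initial form of some $q_k$ and can be normalized to have nonnegative coefficients. The function $\psi(y)+\log q(e^y)$ is then the conjugate function of a Horn pair.*

**Proof.** Since $q\mid\theta_iq$, the polynomial $q$ is homogeneous for the grading by $b_i$. On a generic orbit $\varepsilon\mapsto\varepsilon^{b_i}w$ in $Z(q)$, we have $\sum_k\alpha_k\theta_i\log q_k=-\beta_i$. As the $\alpha_k$ are positive, no $q_k$ vanishes on this orbit. So $q$ divides all but one of the graded components of each $q_k$.

Since $P$ is full-dimensional, some $q_k$ has at least two graded components. Then $q$ divides an extreme one. For the corresponding proper face $F$, the function $\psi_F$ is given by (A.6) with the $q_k$ replaced by their initial forms. By Proposition 2 for $F$, the factor $q$ can be taken with nonnegative coefficients.

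Thus $\psi+\log q(e^y)$ is smooth and strictly convex, with bounded gradient.

The set $Z(q)\cap U$ is invariant under a one-dimensional subtorus, so its Euler characteristic is zero. Removing it does not change $\chi(U)$. By Lemma 6(3), the new gradient is birational in $w$. The argument following Lemma 1 now gives a Horn pair. □

**Lemma 9.** *A Horn pair without removable polynomials is regular.*

**Proof.** *Properties of the other divisors.* Let $o_q\ne0$, let $B$ be its support, and put $L=\{x\in\mathbb C^d\mid\ell_i(x)=0\ \forall i\in B\}$. Since $\mu$ maps $Z(q)$ into $L$, the set $B$ indexes all forms that vanish identically on $L$. We claim that:

- (a) $o_q$ is constant on $B$, and $\sum_{i\in B}b_i=0$;
- (b) $H_B:=\sum_{i\notin B}b_ib_i^\top/\ell_i$ is generically nondegenerate as a bilinear form on $L$.

Suppose that $o_q(i)>o_q(j)>0$. Comparing orders in the identity $\theta_i\ell_j(\mu)=\theta_j\ell_i(\mu)$ gives $q\mid\theta_iq$, which is excluded. Also, $\sum_io_q(i)b_i=0$ by (A.1). This proves (a).

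For (b), put $J=\partial\mu/\partial\log w$. For $v$ parallel to $L$, the identity $HJ=\mathrm{Id}$ gives $v^\top H_BJ=v^\top$. This persists at generic points of $Z(q)$, where $J$ maps tangent vectors of $Z(q)$ to vectors parallel to $L$.

A nonzero kernel vector $v$ of $H_B|_L$ would therefore be proportional to $\nabla_{\log w}q$. Since $\langle b_i,v\rangle=0$ for $i\in B$, the polynomial $q$ would be removable.

*The local model.* Suppose that the pair is not regular. Choose $F$ maximal with $|B_F|>r=\operatorname{codim}F$, and write $S=S_F$. Then $r\ge2$, and the pair $R$ of Lemma 3 is regular. By Lemma 7, up to a monomial and a rescaling of variables, $p=\prod_{a=1}^tf_a^{c_a}$ with integers $c_a\ge1$.

For an irreducible factor $h$ of $\prod_{B_F}\ell_i(\xi(w'))$, let $o_h(i)$ be its multiplicity in $\ell_i(\xi)$. Extend $o_h$ by zero outside $B_F$.

The vectors $o_h$ are linearly independent. Indeed, $h\circ\eta$ has no zeros or poles off the hyperplanes of $B_F$. So each $h$ is a constant times a product of integer powers of the $\ell_i(\xi)$.

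Fix a generic positive $w''$, replace $w'_1$ by $\varepsilon w'_1$, and take leading coefficients as $\varepsilon\to0$. By (A.4), after rescaling $w'$, the leading coefficient of $\ell_i(\mu)$ is $\ell_i(\xi)$ for $i\in B_F$, and a nonzero constant otherwise. That of each $q_k$ is a monomial, since $D$ misses $Y_+$. Factorization therefore gives

$$o_h=\sum_qn_qo_q,\qquad n_q\in\mathbb N.\tag{A.7}$$

Let $B\subset B_F$ be the support of a vector $o_q$ that occurs here. Let $\nu$ be the order of vanishing along the corresponding subspace of $\mathbb C^r$. By (a), $\nu(\eta)=0$, so $\nu$ is nonnegative on Laurent polynomials in $w'$. Hence

$$\mathbf 1_B=\sum_{h'}\nu(h')\,o_{h'},\qquad\nu(h')\in\mathbb N.$$

Substitute this in (A.7) and use linear independence. It follows that each $o_h$ equals $\mathbf 1_B$ for a set $B$ satisfying (a) and (b). In particular, its entries are at most one.

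If $t=1$, the facet forms in $B_F$ sum to $c_1S$, so the additional form is $(1-c_1)S$. Then $c_1\ge2$, and $f_1$ has multiplicity $c_1$ in $S(\xi)=p$. This is a contradiction, so $t\ge2$.

Consider a block $a$ on which no later budget depends, so that $f_a=\sum_{j\in I_a}u_j$. For $j\notin I_a$, the function $z_j(\xi)$ equals $u_j\partial_j\prod_bf_b^{c_b}$ up to a monomial. It is divisible by $f_a^{c_a+M_{aj}}$. Hence $c_a=1$ and $M_{aj}=0$ for all $j$.

If $M\ne0$, its last nonzero row would belong to such a block. Therefore $M=0$ and all $c_a=1$.

The forms in $B_F$ are thus $(1-t)S$ and the $z_j$, with $\sum_{j\in I_a}z_j=S$ for every $a$. Applied to $h=f_a$, property (b) holds on

$$L_a=\{z_j=0\ \text{for all local facet indices } j\notin I_a\}.$$

Pass to a face of $P$ on which all but one of the forms in each of $I_3,\dots,I_t$ vanish. Its affine hull contains $L_1$ and $L_2$, and the bilinear forms in (b) are unchanged. We keep the same notation for this face. Its forms vanishing on $F$ are $\ell_0=-S$ and $z_j$ for $j\in I_1\cup I_2$.

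*The contradiction.* The local Hessian $\sum_jdz_j^2/z_j-dS^2/S$ has determinant $\text{const}\cdot S/\prod_jz_j$, as the coordinates $S$ and $z_j/S$ show. Rescaling $x'$ and using Lemma 6(2), we see that $\det H$ vanishes on the hyperplane $E=\{S=0\}$.

Put $H^\circ=\sum_{i\ne0}b_ib_i^\top/\ell_i$ and

$$K=\begin{pmatrix}H^\circ&b_0\\ b_0^\top&-\ell_0\end{pmatrix}.$$

Then $\det K=-\ell_0\det H$ vanishes to second order on $E$. On $E$, the kernel of $K$ is isomorphic to that of the bilinear form $H^\circ|_E$. For a kernel vector $(v,\kappa_0)$, set $\kappa_i=\langle b_i,v\rangle/\ell_i$ for $i\ne0$. Then $\sum_i\kappa_ib_i=0$.

Approach a generic point of $L_1$ within $E$, with $z_{I_2}=\varepsilon\bar z$ and $\bar z$ generic of sum zero. In the splitting given by $L_1$ and $z_{I_2}$,

$$H^\circ|_E=\begin{pmatrix}H_1+O(\varepsilon)&O(1)\\O(1)&\varepsilon^{-1}H_2+O(1)\end{pmatrix}.$$

Here $H_1$ is invertible by (b). The form $H_2=\sum_{j\in I_2}dz_j^2/\bar z_j$, on vectors of sum zero, has kernel $\mathbb C\bar z$.

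The Schur complement shows that $K$ has generic corank exactly one on $E$. It also shows that, after normalization,

$$\varepsilon\kappa_j\to1\quad(j\in I_2),\qquad\varepsilon\kappa_i\to0\quad(i\notin I_2\cup\{0\}).\tag{A.8}$$

The symmetric statement holds near $L_2$.

Choose $(v,\kappa_0)$ rational on $E$. Corank one and the double zero of $\det K$ imply that every first derivative of $K$, as a quadratic form, vanishes on this vector. That is, $\sum_i\kappa_i^2b_i=0$.

Let a dot denote differentiation along $v$, which is tangent to $E$. Differentiating $\sum_i\kappa_ib_i=0$ now shows that $(\dot v,\dot\kappa_0+\kappa_0^2)$ belongs to $\ker K$. Hence, for some function $a$,

$$\dot\kappa_i=a\kappa_i-\kappa_i^2\qquad\text{for all }i.$$

By induction, $\sum_i\kappa_i^Nb_i=0$ for every $N\ge1$. The same holds for $N=0$ by Lemma 2.

Group the indices by equality of the functions $\kappa_i$. By the Vandermonde determinant, the $b_i$ in each class sum to zero. By (A.8), the class of any $j\in I_2$ lies in $I_2\cup\{0\}$. It contains $0$, because the $b_j$ with $j\in I_2$ are linearly independent.

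The same holds for $I_1$. So the class of $0$ both meets $I_1$ and lies in $I_2\cup\{0\}$, a contradiction. □

*Completion of the induction.* Apply Lemma 8 as long as a removable polynomial exists. The irreducible factors of all initial forms of the $q_k$ make up a finite set. Adding $q$ does not enlarge this set, because $q$ divides such an initial form. Each application adds a new member of the set to the list of the $q_k$, so the process stops.

The final pair is regular by Lemma 9. By Lemma 7, its polar polynomials are the $f_a$ of reduced staged data. The original $q_k$ are among them. Hence, up to an affine function, the original conjugate is $\sum_ac'_a\log f_a(e^y)$ with $c'_a\ge0$.

If some $c'_a$ and the corresponding row of $M$ were both zero, this function would not depend on the variables of block $a$, contrary to strict convexity. So $(c',M)$ are reduced staged data. This proves Proposition 2 and Theorem 1. □

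## Appendix B. Proof of Proposition 1

The function $\varphi_Q$ is a sum of perspectives of the negative entropy, so it is convex. It is continuous on $Q$.

Fix $y$, let $u=e^y$, and put $\pi_j=u_j\prod_{b>a}f_b^{M_{bj}}/f_a$ for $j\in I_a$. These numbers form a positive probability vector on each block. Using $\sum_jM_{bj}z_j=m_b(z)-c_b$, we obtain, for $z\in Q$,

$$\langle y,z\rangle-\varphi_Q(z)=\sum_ac_a\log f_a(u)-\sum_a\sum_{j\in I_a}z_j\log\frac{z_j}{m_a(z)\pi_j}.$$

By Gibbs' inequality, the last sum is nonnegative. It vanishes only at the point defined recursively by $z_j=m_a(z)\pi_j$, which lies in $\operatorname{rint}Q$. This gives the conjugate. Since every such maximizer is unique and relatively interior, the pair is Legendre.

For $z\in\operatorname{rint}Q$, the choice $u_j=z_j/m_a(z)$ makes all $f_a$ equal to one and has $z$ as its maximizer. So $\log u$ represents the gradient of $\varphi_Q$ on $\operatorname{aff}Q$. Subtracting $g$ and computing the new maximizer gives Algorithm 1. □
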